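# The price of non-stationary regressors in privacy-preserving distributed tracking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Differential privacy; Non-stationary regressors; Time-varying parameter; Lower bound

## Abstract

A network of $n$ agents that tracks a drifting parameter under differential privacy must decide whose privacy budget to spend before it sees the future regressors. We determine what this costs for linear regression in fixed dimension, with a Gaussian random-walk parameter, Gaussian noise and public exogenous regressors. Each agent's whole output sequence is protected, with a privacy loss proportional to the adjacency radius. With no excitation condition, an online algorithm matches up to a constant the error of any tracker that knows all regressors in advance, using $O(\log n)$ times its budget. The algorithm needs an aggregator or secret masks shared by neighbors. A version that needs neither has the same guarantee against linear protocols with Laplace noise. For stationary regressors, the first algorithm loses only a constant factor in the long run. We then construct scalar, persistently exciting, non-stationary regressors on which every online algorithm, even a nonlinear and centralized one, loses a factor $\Omega(\log n)$. At equal budgets, and for errors no smaller than the one-step drift, the resulting loss in error is $O((\log n)^{1/3})$, which is sharp already for a scalar parameter.

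## 1. Introduction

### 1.1. Background

Consider $n\ge2$ agents that observe

$$
y_{k,i}=x_{k,i}^{\top}\xi_k+d_{k,i},\qquad \xi_k=\xi_{k-1}+\gamma\omega_k,\qquad 1\le k\le K,\quad 1\le i\le n. \tag{1}
$$

They want to track $\xi_k\in\mathbb R^m$ while hiding the outputs $y_{k,i}$ from an eavesdropper. Chen, Gan, Xie and Lü [1] proposed a privacy-preserving normalized least mean squares (PP-NLMS) algorithm for this task. Its distinctive feature is that the regressors $x_{k,i}$ may be non-stationary, provided that they satisfy the cooperative excitation condition of [2].

We ask how well any algorithm can do with such regressors. Without privacy, and with Gaussian noise, knowledge of future regressors has no value, because the Kalman filter is optimal and does not use them. With privacy, an agent whose outputs are used heavily now may later be the only good source of information. We show that this causes a logarithmic loss in the worst case.

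### 1.2. Related works

The results of [1] are upper bounds for one algorithm. Private distributed estimation of a constant parameter is treated in [3]. Le Ny and Pappas [4] and Degue and Le Ny [5] optimize private Kalman filters within prescribed linear architectures, for models known in advance. We use the metric, or Lipschitz, form of differential privacy [6,7].

For linear queries on a static database, comparisons with all private mechanisms appear in [8,9]. Nikolov, Tang and Ullman [10] study queries that arrive online. Nikolov and Tang [11] show that online arrival can cost an unbounded factor, by extracting an online matrix factorization from an online mechanism. This is the closest work in spirit. There the queries are prescribed, whereas a tracker chooses which outputs to use and is judged against a hidden state. Periodic release is a standard device under continual observation [12], and privacy budgets are treated as a resource to be scheduled in [13].

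Our scheduling ideas come from online load balancing. The nested sets of Section 6 follow the lower bound of Azar, Naor and Rom [14]. The greedy $p$-norm rule and its worst-case analysis are due to Awerbuch et al. [15] and Caragiannis [16]. Molinaro [17] obtained simultaneous guarantees for worst-case and randomly ordered inputs. Stein's identity was used for privacy lower bounds in [18].

### 1.3. Challenges and contributions

A general private tracker does not look like a schedule. It may be nonlinear, remember all past data, and decide from the outputs when to spend its budget. Composition theorems only bound its privacy loss from above. Our main step shows that any such tracker can be replaced by unbiased linear estimators on disjoint windows. Up to a factor depending on $m$, their privacy costs add up to at most the original budget, for every agent simultaneously.

For the Gaussian model of Section 2.1, fixed $m$, and the privacy level of Definition 2, this gives the following results.

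1. Given a target error $r$, Algorithm 1 has error $O(r)$ and uses $O(\log n)$ times the least budget with which any tracker attains $r$ on the same regressors (Theorem 2). The constants do not depend on the regressors, the horizon or the noise level.
2. Algorithm 1 needs an aggregator or shared masks. Algorithm 2 needs neither, and has the same guarantee against linear Laplace protocols, a class containing PP-NLMS (Theorem 3).
3. For stationary regressors, Algorithm 1 loses only a constant factor as $K\to\infty$ (Theorem 4).
4. For non-stationary regressors the factor $\log n$ is necessary, even when $m=1$ and all assumptions of [1] hold (Theorem 5).

Section 2 presents the algorithms and Section 3 their privacy. Section 4 defines the benchmarks. Section 5 proves the upper bounds, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Problem formulation

### 2.1. Some preliminaries

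#### 2.1.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the vector $p$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $H_n=\sum_{t=1}^n1/t$. A $\mathrm{Lap}(\sigma)$ vector has independent coordinates with density $e^{-|z|/\sigma}/(2\sigma)$ and variance $2\sigma^2$.

#### 2.1.2. Signals and network

Throughout, $\xi_0=0$, the variables $\omega_k\sim N(0,I_m)$ and $d_{k,i}\sim N(0,s^2)$ are mutually independent, and $\gamma,s>0$ are known. We put $Y_k=(y_{k,i})_i$.

The array $x=(x_{k,i})$ is arbitrary. It is not protected, just as in the privacy analysis of [1]. If $x$ is random, it is independent of $(\omega,d)$, and expectations are conditional on $x$ unless stated otherwise.

The communication graph is undirected and connected, and the eavesdropper reads every message. We let messages cross the graph between sampling instants. If only one hop per instant is possible and the diameter is $D$, our estimates are delayed by at most $2D$ steps. This adds at most $2Dm\gamma^2$ to the mean square error bounds.

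### 2.2. Algorithm design

A *gain* at time $k$ is a family $c=(c_{j,i})_{j\le k,\,i\le n}$ of vectors in $\mathbb R^m$. Its mean square error is

$$
J_k(c)=\mathbb E\Big\|\sum_{j,i}c_{j,i}y_{j,i}-\xi_k\Big\|^2 .
$$

It is *unbiased* if $\sum_{j,i}c_{j,i}x_{j,i}^\top=I_m$.

The inputs are a target error $r>0$ and an integer $h\ge1$ that trades accuracy for privacy. Set

$$
w=\lceil16r^2/\gamma^2\rceil,\qquad W=hw,\qquad \sigma=\sqrt h\,r,\qquad p=\lceil\log_2n\rceil,\qquad N=\lfloor K/W\rfloor .
$$

Block $b$ consists of the times $(b-1)W<j\le bW$. A gain at time $bW$ is *admissible* if it is unbiased, vanishes outside block $b$, and satisfies $J_{bW}(c)\le64mhr^2$. Its *cost* is the vector $v(c)\in[0,\infty)^n$ with

$$
v_i(c)=\sigma^{-1}\sum_j\|c_{j,i}\|_1 .
$$

> **Algorithm 1.** Start with the estimate $0$ and the load $L_0=0\in\mathbb R^n$. At the end of block $b$:
>
> **Step 1.** Choose an admissible gain $c$ that minimizes $\|L_{b-1}+v(c)\|_p$. If there is none, stop updating.
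>
> **Step 2.** Set $L_b=L_{b-1}+v(c)$.
>
> **Step 3.** Release $\hat\xi_{bW}=\sum_{j,i}c_{j,i}y_{j,i}+\eta_b$, with fresh noise $\eta_b\sim\mathrm{Lap}(\sigma)$. Keep this estimate until the next release.

Step 3 adds the agents' contributions before perturbing them. In the next version, each agent perturbs its own contribution.

> **Algorithm 2.** Take $h=1$. In Step 1, minimize jointly over admissible $c$ and scales $\sigma_i\ge0$ with $\sum_i\sigma_i^2\le r^2$, using the costs $v_i=\sigma_i^{-1}\sum_j\|c_{j,i}\|_1$, where $0/0=0$. In Step 3, agent $i$ transmits $\sum_jc_{j,i}y_{j,i}$ plus its own fresh $\mathrm{Lap}(\sigma_i)$ noise. The estimate is the sum of these messages.

Neither algorithm needs to know $K$.

### 2.3. Error equation

For a gain $c$ at time $k$, put $P_j(c)=I_m-\sum_{l=j}^k\sum_ic_{l,i}x_{l,i}^\top$. By (1), its error is $\sum_{j,i}c_{j,i}d_{j,i}-\gamma\sum_{j\le k}P_j(c)\omega_j$. Hence

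$$
J_k(c)=\gamma^2\sum_{j=1}^k\|P_j(c)\|_F^2+s^2\sum_{j,i}\|c_{j,i}\|^2 . \tag{2}
$$

If $c$ is unbiased and supported on a block, then $P_j(c)=0$ before that block. The admissible gains therefore form a compact convex set determined by the regressors of the block, and Step 1 of Algorithm 1 is a convex program. In Algorithm 2 the minimum is attained because the costs are lower semicontinuous.

## 3. Privacy analysis

**Definition 1** (*Adjacency [1]*). Two output arrays are $\delta$-adjacent if they differ for only one agent, and by at most $\delta$ at each time.

**Definition 2** (*Privacy level*). A randomized map $\mathcal M$ is $\varepsilon$-differentially private at radius $\delta$ if

$$
\Pr\{\mathcal M(y)\in S\}\le e^{\varepsilon}\Pr\{\mathcal M(y')\in S\}
$$

for all measurable $S$ and all $\delta$-adjacent $y,y'$. It has *level* $\kappa$ if this holds with $\varepsilon=\kappa\delta$ for every $\delta>0$.

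The level is a budget for the entire horizon. For example, Corollary 1 of [1] says that $K$ steps of PP-NLMS with step size $\mu$ and noise scale $\sigma_0$ have level $K\mu/\sigma_0$.

**Theorem 1.** *For every $x$, the releases of Algorithm 1 up to time $K$ have level $\|L_N\|_\infty$. The same holds for the entire transcript of Algorithm 2.*

**Proof.** The gains and scales depend only on $x$. Changing the outputs of agent $i$ by at most $\delta$ shifts its contribution in a block by at most $\delta\sum_j\|c_{j,i}\|_1$ in the $1$-norm. The joint log-density of the releases, or of the messages, therefore changes by at most $\delta L_{N,i}$. ∎

**Remark 1.** Algorithm 1 can run on eavesdropped links with cancelling masks, a standard device (see, e.g., [19]). Take a spanning tree rooted at agent 1. In each block, every other agent $i$ shares a fresh secret $\zeta_i\sim\mathrm{Lap}(n\sigma)$ with its parent, and $\zeta_1=\eta_b$. Agent $i$ transmits its contribution, plus $\zeta_i$, minus the masks of its children.

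The messages are equivalent to their sums over subtrees. The sum over the subtree of $i$ is the total contribution of that subtree plus $\zeta_i$, and at the root it is $\hat\xi_{bW}$. By the argument above, the transcript has level $(1+(n-1)/n)\|L_N\|_\infty\le2\|L_N\|_\infty$.

## 4. Definitions and assumptions

### 4.1. Definitions

**Definition 3** (*Trackers*). A tracker for $x$ is a sequence of measurable maps $\hat\xi_k=F_k(Y_1,\dots,Y_k,U)$, where $U$ is an independent random seed. Its error is $\max_{k\le K}(\mathbb E\|\hat\xi_k-\xi_k\|^2)^{1/2}$, and its privacy is that of $(\hat\xi_1,\dots,\hat\xi_K)$. Let $\kappa_K^*(x,r)$ be the infimum of the levels of trackers for $x$ with error at most $r$, with $\inf\emptyset=\infty$.

The maps $F_k$ may depend on all of $x$, and they see the raw outputs of all agents. By post-processing, $\kappa_K^*$ is also a lower bound for every distributed protocol whose estimates are computed from its transcript.

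**Definition 4** (*Online algorithms*). An online algorithm assigns a tracker to each $x$ so that $F_k$ depends only on the regressors up to time $k$, and the law of $U$ does not depend on $x$.

**Definition 5** (*Linear Laplace protocols*). Such a protocol sends finitely many scalar messages. Each is the sum of a linear function of the sender's outputs so far, an affine function of earlier messages, and fresh Laplace noise of positive scale. Each estimate is affine in the messages sent so far. The schedule, coefficients and scales may depend on all of $x$. Let $\kappa_K^{\rm lin}(x,r)$ be the infimum of the transcript levels of such protocols with error at most $r$.

PP-NLMS, with its transmitted estimates, is an online linear Laplace protocol. This remains true for time-varying or agent-dependent step sizes and noise scales.

### 4.2. Assumptions

**Assumption 1.** Either $h=1$ or $r\ge\gamma$.

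We have $\gamma^2(w-1)\le16r^2$, and $\gamma^2w\le17r^2$ when $r\ge\gamma$. Thus Assumption 1 gives

$$
\gamma^2(W-1)\le17hr^2,\qquad \gamma^2(W-w)\le17(h-1)r^2 . \tag{3}
$$

**Assumption 2** (*used only in Theorem 4*). The process $(x_{k,1},\dots,x_{k,n})_{k\ge1}$ is strictly stationary.

## 5. Performance analysis

We first distribute the budget of an arbitrary tracker over the individual outputs. Write $Z=(\hat\xi_1,\dots,\hat\xi_K)=F(Y,U)$ and $\xi=(\xi_1,\dots,\xi_K)$, and define

$$
g_{j,i}=s^{-2}\,\mathbb E\big|\mathbb E[d_{j,i}\mid Z,\xi]\big| .
$$

**Lemma 1.** *If the tracker is $\varepsilon$-differentially private at radius $\delta$, then for every agent $i$,*

$$
\sum_{j=1}^Kg_{j,i}\le\frac\varepsilon\delta+\frac{K\delta}{2s^2}.
$$

*If it has level $\kappa$, then $\sum_jg_{j,i}\le\kappa$.*

**Proof.** Let $\Delta$ be an array with entries $\pm\delta$ for agent $i$ and zeros elsewhere. Put $G=s^{-2}\langle\Delta,d\rangle-K\delta^2/(2s^2)$. Then $e^G$ is the likelihood ratio for shifting $d$ by $\Delta$. For every measurable $\psi\ge0$,

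$$
\mathbb E[\psi(Z,\xi)e^G]=\mathbb E\,\psi(F(Y+\Delta,U),\xi)\le e^\varepsilon\,\mathbb E\,\psi(Z,\xi),
$$

where privacy is applied conditionally on $(\xi,d)$. Thus $\mathbb E[e^G\mid Z,\xi]\le e^\varepsilon$, and Jensen's inequality gives $\mathbb E[G\mid Z,\xi]\le\varepsilon$ almost surely. Maximizing over the finitely many sign patterns yields

$$
\frac{\delta}{s^2}\sum_j\big|\mathbb E[d_{j,i}\mid Z,\xi]\big|\le\varepsilon+\frac{K\delta^2}{2s^2}.
$$

Taking expectations proves the first claim. For the second, put $\varepsilon=\kappa\delta$ and let $\delta\to0$. ∎

The next lemma is a form of Stein's identity. It requires no smoothness of the tracker.

**Lemma 2.** *Fix $k$ and a bounded Lipschitz map $\phi:\mathbb R^m\to\mathbb R^m$ with Jacobian $D\phi$. Put*

$$
e=\hat\xi_k-\xi_k,\qquad \Pi=\mathbb E\,D\phi(e),\qquad \beta_{j,i}=s^{-2}\,\mathbb E[\phi(e)d_{j,i}] .
$$

*Then $\|\beta_{j,i}\|\le g_{j,i}\sup\|\phi\|$, and for $j\le k$,*

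$$
\mathbb E[\phi(e)\omega_j^\top]=\gamma\Big(\sum_{l=j}^k\sum_i\beta_{l,i}x_{l,i}^\top-\Pi\Big). \tag{4}
$$

**Proof.** The first claim follows by conditioning on $(Z,\xi)$.

Given $(Y_1,\dots,Y_k,U)$, the vector $\xi_k$ is a nondegenerate Gaussian because $\gamma,s>0$. Hence $e$ has a density, and $\phi$ is almost surely differentiable at $e$.

Fix $u\in\mathbb R^m$. Shift $\omega_j$ by $tu$, and shift $d_{l,i}$ by $-t\gamma x_{l,i}^\top u$ for all $i$ and $j\le l\le k$. This leaves $Y_1,\dots,Y_k$ unchanged and replaces $e$ by $e-t\gamma u$. Therefore

$$
\mathbb E\,\phi(e-t\gamma u)=\mathbb E\big[\phi(e)\exp(tS-t^2\,\mathbb ES^2/2)\big],\qquad S=\omega_j^\top u-\frac{\gamma}{s^2}\sum_{l=j}^k\sum_id_{l,i}x_{l,i}^\top u .
$$

Differentiating at $t=0$ by dominated convergence gives $-\gamma\Pi u=\mathbb E[\phi(e)S]$, which is (4). ∎

**Lemma 3** (*Linearization*). *If $\mathbb E\|\hat\xi_k-\xi_k\|^2\le r^2$, there is a gain $a$ at time $k$ with $J_k(a)\le4r^2$ and $\|a_{j,i}\|\le3r\,g_{j,i}$.*

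**Proof.** Let $\phi$ be the projection onto the ball of radius $\sqrt2r$ about the origin. Its Jacobian is symmetric and positive semidefinite, and equals $I_m$ inside the ball. By Markov's inequality, $\Pi\succeq I_m/2$. Put $a_{j,i}=\Pi^{-1}\beta_{j,i}$, so that $\|a_{j,i}\|\le2\sqrt2\,r\,g_{j,i}$.

By Lemma 2, the random vector $\psi=\Pi^{-1}\phi(e)$ satisfies

$$
\mathbb E[\psi\,\omega_j^\top]=-\gamma P_j(a),\qquad \mathbb E[\psi\,d_{j,i}/s]=s\,a_{j,i}.
$$

The coordinates of the $\omega_j$ and the variables $d_{j,i}/s$ are orthonormal in $L_2$. Bessel's inequality and (2) give $J_k(a)\le\mathbb E\|\psi\|^2\le4\,\mathbb E\|e\|^2\le4r^2$. ∎

This gain may involve the whole past. To charge each output only once, we remove its long memory.

**Lemma 4** (*Localization*). *Let $k\ge w$ and $J_k(a)\le4r^2$. There is an unbiased gain $c$, supported on $k-w<j\le k$, with $J_k(c)\le64r^2$ and $\|c_{j,i}\|\le2\|a_{j,i}\|$.*

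**Proof.** Write $P_j=P_j(a)$, and let $t$ minimize $\|P_t\|_F$ over $k-w<t\le k$. By (2), $\|P_t\|_F^2\le4r^2/(\gamma^2w)\le1/4$. Thus $Q=(I_m-P_t)^{-1}$ exists and $\|Q\|\le2$.

Put $c_{j,i}=Qa_{j,i}$ for $j\ge t$, and $c_{j,i}=0$ otherwise. Then $P_j(c)=0$ for $j\le t$, so $c$ is unbiased. For $j>t$,

$$
P_j(c)=I_m-Q(I_m-P_j)=Q(P_j-P_t),
$$

and the choice of $t$ gives $\|P_j(c)\|_F\le4\|P_j\|_F$. By (2), $J_k(c)\le16J_k(a)$. ∎

The last lemma is the greedy argument of [15,16], stated for an arbitrary interval.

**Lemma 5.** *Let $\mathcal V_b\subset[0,\infty)^n$ be nonempty sets. Let $L_0=0$ and $L_b=L_{b-1}+v_b$, where $v_b$ minimizes $\|L_{b-1}+v\|_p$ over $\mathcal V_b$. Put $\ell_b=\|L_b\|_p$ and*

$$
f(t,u)=\inf\Big\{\Big\|\sum_{t<b\le u}v_b'\Big\|_p:\ v_b'\in\mathcal V_b\Big\}.
$$

*Then for $t\le u$,*

$$
2\ell_u^p-\ell_t^p\le(\ell_u+f(t,u))^p . \tag{5}
$$

*In particular, $\ell_u\le p\,f(0,u)/\ln2$.*

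**Proof.** Take $v_b'\in\mathcal V_b$ and put $V_b=\sum_{t<a\le b}v_a'$. The increments of $z\mapsto z^p$ increase with the base point, so for $t<b\le u$,

$$
\ell_b^p-\ell_{b-1}^p\le\|L_{b-1}+v_b'\|_p^p-\|L_{b-1}\|_p^p\le\|L_u+V_b\|_p^p-\|L_u+V_{b-1}\|_p^p .
$$

Summing and using the triangle inequality gives (5). For $t=0$ it reads $(2^{1/p}-1)\ell_u\le f(0,u)$, and $2^{1/p}-1\ge(\ln2)/p$. ∎

From now on, $\mathcal V_b$ is the set of finite cost vectors available in block $b$. We put $f(t,u)=\infty$ if one of the sets involved is empty.

**Theorem 2.** *Under Assumption 1, let $x$ be any array with $\kappa_K^*(x,r)<\infty$. Then Algorithm 1 has error at most $10\sqrt{mh}\,r$, and its level satisfies*

$$
\|L_N\|_\infty\le\frac{18\sqrt m\,\lceil\log_2n\rceil}{h^{3/2}}\;\kappa_K^*(x,r).
$$

**Proof.** Take a tracker with error at most $r$ and level $\kappa$. Apply Lemmas 3 and 4 at every multiple $k\le NW$ of $w$. This gives unbiased gains $c^{(k)}$ on disjoint windows, with $J_k(c^{(k)})\le64r^2$ and $\|c^{(k)}_{j,i}\|\le6r\,g_{j,i}$.

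If $k$ lies in block $b$, extend $c^{(k)}$ by zeros to time $bW$. By (2) and (3),

$$
J_{bW}(c^{(k)})=J_k(c^{(k)})+m\gamma^2(bW-k)\le64r^2+17m(h-1)r^2\le64mhr^2 .
$$

So each $c^{(k)}$ is admissible. By convexity, so is the average $c_b^*$ of the $h$ gains in block $b$. Lemma 1 gives, for every agent $i$,

$$
\sum_{b\le N}v_i(c_b^*)\le\frac{6\sqrt m\,r}{h\sigma}\sum_jg_{j,i}\le6\sqrt m\,h^{-3/2}\kappa .
$$

Since $n^{1/p}\le2$, taking the infimum over trackers yields

$$
f(0,N)\le12\sqrt m\,h^{-3/2}\kappa_K^*(x,r). \tag{6}
$$

The bound on the level follows from Lemma 5, since $\|L_N\|_\infty\le\ell_N$ and $12/\ln2<18$.

Every block has an admissible gain, so the algorithm does not stop. At any time, its error is the sum of three independent centered terms: the error of the last gain, the Laplace noise, and the drift since the last release. Before the first release, only the drift is present. By (3), the mean square error is at most $(64+2+17)mhr^2\le100mhr^2$. ∎

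**Remark 2.** Suppose that $r\ge\gamma$, and take $h=\lceil(18\sqrt m\,p)^{2/3}\rceil$. Then Algorithm 1 spends no more than $\kappa_K^*(x,r)$, and its error is $O((\log n)^{1/3})\,r$ for fixed $m$.

**Remark 3.** Take $h=1$, and run Step 3 with the gains that attain $f(0,N)$. Together with (6), this shows that

$$
\kappa_K^*(x,10\sqrt m\,r)\le f(0,N)\le12\sqrt m\,\kappa_K^*(x,r).
$$

Thus one convex program determines the privacy–accuracy trade-off of every regressor sequence, up to factors that depend only on $m$.

**Theorem 3.** *Let $x$ be any array with $\kappa_K^{\rm lin}(x,r)<\infty$. Then Algorithm 2 has error at most $10\sqrt m\,r$, and its transcript has level at most $6\sqrt m\,\lceil\log_2n\rceil\,\kappa_K^{\rm lin}(x,r)$.*

**Proof.** Take a linear Laplace protocol with error at most $r$ and transcript level $\kappa$. From each message subtract its affine function of earlier messages, and divide by its noise scale. This is an invertible causal transformation. It turns the messages of agent $i$ into $A_iy_{\cdot,i}+\eta_i$, where the $\eta_i$ are independent $\mathrm{Lap}(1)$ vectors.

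When $y_{\cdot,i}$ is shifted by $u$, the log-likelihood ratio has essential supremum $\|A_iu\|_1$. Hence $\|A_iu\|_1\le\kappa\|u\|_\infty$. By duality, $\|A_i^\top z\|_1\le\kappa$ for every sign vector $z$.

For uniform random signs, Khintchine's inequality [20] states that $\mathbb E|z^\top q|\ge\|q\|/\sqrt2$ for every vector $q$. The columns $A_i^{(j)}$ of $A_i$ therefore satisfy

$$
\sum_j\|A_i^{(j)}\|\le\sqrt2\,\kappa . \tag{7}
$$

At time $k=bw$, the estimate is a constant plus $\sum_i\Gamma_i(A_iy_{\cdot,i}+\eta_i)$ for some matrices $\Gamma_i$. Put $a_{j,i}=\Gamma_iA_i^{(j)}$, which vanishes for $j>k$, and $\sigma_i=\sqrt2\|\Gamma_i\|_F$. Independence gives

$$
J_k(a)+\sum_i\sigma_i^2\le r^2,\qquad\text{and also}\qquad \|a_{j,i}\|\le\sigma_i\|A_i^{(j)}\|/\sqrt2 .
$$

Lemma 4 now provides an admissible gain. With these scales, its cost to agent $i$ is at most $\sqrt{2m}\sum_{j\in\text{block }b}\|A_i^{(j)}\|$.

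By (7), each agent's total cost is at most $2\sqrt m\,\kappa$, so $f(0,N)\le4\sqrt m\,\kappa$. Lemma 5 and $4/\ln2<6$ give the level. The added noise has total variance at most $2mr^2$, so the error is bounded as in Theorem 2. ∎

We next show that stationarity removes the logarithm, with no change to Algorithm 1.

**Theorem 4.** *Under Assumptions 1 and 2, for almost every $x$, Algorithm 1 satisfies*

$$
\limsup_{K\to\infty}\frac{\|L_N\|_\infty}{K}\le\frac{12\sqrt m}{h^{3/2}}\,\liminf_{K\to\infty}\frac{\kappa_K^*(x,r)}{K}.
$$

**Proof.** Each $f(t,u)$ is a semialgebraic, hence measurable, function of the regressors. The family is stationary and subadditive. Costs are nonnegative, so comparing the $p$-norm with the $1$-norm gives $f(0,N)\ge n^{-1}\sum_{b\le N}f(b-1,b)$.

Let $\mathcal I$ be the invariant $\sigma$-field of the shift by one block. Where $\mathbb E[f(0,1)\mid\mathcal I]=\infty$, Birkhoff's theorem and (6) make the right side of the claim infinite. Here and in the rest of this proof, expectations are over $x$. By conditioning on the invariant events $\{\mathbb E[f(0,1)\mid\mathcal I]\le C\}$, we may therefore assume that $\mathbb Ef(0,1)<\infty$.

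Kingman's subadditive ergodic theorem [21] gives $f(0,N)/N\to\Lambda$ almost surely, with $\mathbb E\Lambda=\inf_M\mathbb Ef(0,M)/M$. Fix $M$ and put $f_a=f((a-1)M,aM)$. By Birkhoff's theorem,

$$
\frac1{AM}\sum_{a\le A}f_a\to\Lambda_M,\qquad \mathbb E\Lambda_M=\frac{\mathbb Ef(0,M)}M .
$$

Subadditivity gives $\Lambda_M\ge\Lambda$. Hence $\inf_M\Lambda_M=\Lambda$ almost surely.

Put $z_a=\ell_{aM}$ and fix $\theta>0$. The function $\tau\mapsto1-(2-(1+\tau)^p)^{1/p}$ vanishes at $0$ and has derivative $1$ there. By (5), there is therefore a $\tau_0>0$ such that

$$
f_a\le\tau_0z_a\quad\Longrightarrow\quad z_a-z_{a-1}\le(1+\theta)f_a .
$$

Considering the last index $a\le A$ with $f_a>\tau_0z_a$, if there is one, we obtain

$$
z_A\le\tau_0^{-1}\max_{a\le A}f_a+(1+\theta)\sum_{a\le A}f_a .
$$

The maximum is $o(A)$, because the averages of the $f_a$ converge to a finite limit. Since $\ell_N$ is nondecreasing, $\limsup\ell_N/N\le(1+\theta)\Lambda_M$. Letting $\theta\to0$ and taking the infimum over $M$ gives $\limsup\ell_N/N\le\lim f(0,N)/N$. The claim follows from (6). ∎

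## 6. Lower bound and examples

### 6.1. Non-stationary regressors

Let $m=1$ and $X>1$. Divide the horizon $K=nT$ into $n$ consecutive phases of length $T$. Draw a uniform permutation $\pi$ of the agents, and put $S_t=\{\pi(t),\dots,\pi(n)\}$. During phase $t$, let

$$
x_{k,i}=\begin{cases}X,&i\in S_t,\\ 1,&i\notin S_t.\end{cases} \tag{8}
$$

After each phase, one unpredictable agent thus loses its strong signal.

Every agent has $x_{k,i}^2/(1+x_{k,i}^2)\ge1/2$ at all times. So the cooperative excitation condition of [1] holds with $l=1$ and $\alpha=3/4$, whatever $n$, $X$ and $T$ are. The other assumptions of [1] hold on any connected undirected graph, since the noise and the drift are independent Gaussians.

In this subsection, $\mathbb E_\pi$ denotes the average over $\pi$. An algorithm has *average error* at most $R$ if $\mathbb E_\pi\mathbb E(\hat\xi_k-\xi_k)^2\le R^2$ for all $k$. We allow its privacy parameter to depend on $\pi$, and we require privacy at only one radius.

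**Lemma 6.** *Suppose that an online algorithm has average error at most $R$ on (8), and is $\varepsilon(\pi)$-differentially private at radius $\delta$ for each $\pi$. Then for every divisor $q$ of $T$,*

$$
\frac{\mathbb E_\pi\varepsilon(\pi)}{\delta}+\frac{nT\delta}{2s^2}\ \ge\ \frac{TH_n}{q(X+n)}\Big(\frac1{\sqrt3R}-\frac1{\gamma\sqrt q}\Big). \tag{9}
$$

**Proof.** Let $\phi$ be the odd function with

$$
\phi'(z)=\frac{\sqrt3}{2R}\max\Big\{1-\frac{z^2}{3R^2},\,0\Big\}.
$$

Then $\sup|\phi|=1$. Cut the horizon into windows of length $q$. For each $\pi$, apply Lemma 2 at the last time $k$ of each window, and keep the coefficients $\beta_{j,i}$ with $j$ in that window. The accuracy assumption gives

$$
\mathbb E_\pi\Pi\ge\frac{\sqrt3}{2R}\Big(1-\frac13\Big)=\frac1{\sqrt3R}.
$$

Sum (4) over the $q$ times $j$ of the window. The left side has absolute value at most $\sqrt q$, and each $\beta_{l,i}$ occurs at most $q$ times on the right. Hence

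$$
\Pi\le\sum_{k-q<l\le k}\sum_i|\beta_{l,i}|x_{l,i}+\frac1{\gamma\sqrt q}.
$$

Let $\chi$ be the bracket in (9), and let $u_{t,i}$ be the sum of $|\beta_{j,i}|$ over phase $t$. Adding the $T/q$ windows of this phase gives

$$
\frac{T\chi}{q}\le X\,\mathbb E_\pi\sum_{i\in S_t}u_{t,i}+\mathbb E_\pi\sum_{i=1}^nu_{t,i}. \tag{10}
$$

By Lemmas 1 and 2, for every $\pi$ and $i$,

$$
\sum_tu_{t,i}\le\kappa(\pi):=\frac{\varepsilon(\pi)}\delta+\frac{nT\delta}{2s^2}.
$$

Since the algorithm is online, $\beta_{j,i}=s^{-2}\mathbb E[\phi(\hat\xi_k-\xi_k)d_{j,i}]$ depends only on the regressors up to time $k$. Thus $u_{t,i}$ is a function of $\pi(1),\dots,\pi(t-1)$. Given these values, $\pi(n)$ is uniform on $S_t$, so

$$
\mathbb E_\pi\sum_{i\in S_t}u_{t,i}=|S_t|\;\mathbb E_\pi u_{t,\pi(n)} .
$$

Divide (10) by $|S_t|=n-t+1$ and sum over $t$. This gives $T\chi H_n/q\le(X+n)\,\mathbb E_\pi\kappa(\pi)$, which is (9). ∎

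**Theorem 5.** *Fix $n\ge2$ and $\gamma,r,\delta>0$. In each case below there are $X$, $T$, $s$ and $\kappa_0>0$ such that $\kappa_K^*(x,r)\le\kappa_0$ for every realization of (8), and the stated bound holds for all online algorithms that are $\varepsilon(\pi)$-differentially private at radius $\delta$.*

*(i) Let $r\ge\gamma$ and $\lambda\ge1$. Average error at most $\lambda r$ requires*

$$
\mathbb E_\pi\varepsilon(\pi)\ge\frac{H_n}{400\lambda^3}\,\kappa_0\delta .
$$

*In this case $\kappa_K^{\rm lin}(x,r)\le\kappa_0$ as well.*

*(ii) Let $\theta>0$. Average error at most $r$ requires*

$$
\mathbb E_\pi\varepsilon(\pi)\ge\Big(1-\frac{\sqrt3\,r}{\gamma}-\theta\Big)H_n\,\kappa_0\delta ,
$$

*while some online algorithm has error at most $r$ and level $H_n\kappa_0$ on every realization.*

**Proof.** In both cases we take $s=X^{3/4}$ and choose $X$ large after all other parameters. Then $s/X\to0$. Also $\kappa_0$ will be proportional to $1/X$, so the term $nT\delta/(2s^2)$ in (9) is $o(\kappa_0)$. A tracker that knows $\pi$ will use only agent $\pi(t)$ in phase $t$, and will thus charge each agent in one phase only.

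(i) Put $B=\lceil r^2/(4\gamma^2)\rceil$ and $q=\lceil12\lambda^2r^2/\gamma^2\rceil$. Let $T$ be a common multiple of $B$ and $q$. At each multiple $k$ of $B$ in phase $t$, agent $\pi(t)$ transmits $y_{k,\pi(t)}/X$ plus $\mathrm{Lap}(r/2)$ noise. The estimate is the latest message, or $0$ before the first one.

For large $X$, the mean square error is at most $\gamma^2(B-1)+s^2/X^2+r^2/2\le r^2$. The level is

$$
\frac{2T}{BXr}\le\kappa_0:=\frac{8T\gamma^2}{Xr^3}.
$$

Now apply Lemma 6 with $R=\lambda r$. The bracket is at least $1/(2\sqrt3R)$, and $q\le13R^2/\gamma^2$. So the right side of (9) is at least

$$
\frac X{X+n}\cdot\frac{H_n\kappa_0}{208\sqrt3\,\lambda^3}.
$$

Since $208\sqrt3<400$, the claim holds for large $X$.

(ii) We use the $\infty$-norm mechanism of [8,22]. At the start of each phase, draw a fresh $z\in\mathbb R^T$ with density proportional to $\exp(-\|z\|_\infty/\rho)$, where $\rho=\sqrt3\,r/(T+2)$. Such a vector is a uniform point of $[-1,1]^T$ times an independent Gamma variable of shape $T+1$ and scale $\rho$. Each coordinate therefore has variance

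$$
\frac{(T+1)(T+2)\rho^2}3=\frac{T+1}{T+2}\,r^2 .
$$

At each time $k$ of phase $t$, release $y_{k,\pi(t)}/X$ plus the corresponding coordinate of $z$. For large $X$ the error is at most $r$. The level is $\kappa_0:=1/(X\rho)$.

With $q=1$ and $R=r$, the right side of (9) equals

$$
\frac T{T+2}\cdot\frac X{X+n}\Big(1-\frac{\sqrt3\,r}\gamma\Big)H_n\kappa_0 .
$$

Taking $T$ large, and then $X$ large, proves the lower bound.

Finally, replace $y_{k,\pi(t)}$ by the average of the outputs over $S_t$. The resulting algorithm is online, and its error is no larger. Its level is at most $\sum_t\kappa_0/|S_t|=H_n\kappa_0$. ∎

**Remark 4.** With $\lambda=10\sqrt h$, part (i) shows that for $m=1$ the factor $h^{-3/2}\log n$ in Theorem 2 is optimal in both $n$ and $h$. It also shows that the logarithm in Theorem 3 is necessary. At equal budgets it forces $\lambda\ge(H_n/400)^{1/3}$, which matches Remark 2.

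Part (ii) shows that the loss is present in small networks too. When $r$ is small compared with $\gamma$, the factor approaches $1.5$ for two agents and about $4.5$ for fifty.

### 6.2. Comparison with PP-NLMS

PP-NLMS can be far from these limits even for constant regressors. Let $m=1$, $x_{k,i}\equiv1$, $s\le r/2$ and $r\ge\gamma$, and use step size $\mu$ and noise scale $\sigma_0$. Given the earlier messages, each output enters one message, with coefficient $\mu/2$. The smallest level of the transcript is therefore $\mu/(2\sigma_0)$ per step.

The consensus terms cancel in the network average of the transmitted estimates. Writing bars for network averages, its error obeys

$$
\bar e_{k+1}=(1-\mu/2)\bar e_k+(\mu/2)\bar d_k+\bar\eta_{k+1}-\gamma\omega_{k+1}.
$$

The limiting variance is at least $(\gamma^2+2\sigma_0^2/n)/\mu\ge2\sqrt2\,\gamma\sigma_0/(\mu\sqrt n)$. If all transmitted estimates have limiting error at most $r$, the level per step is thus at least $\sqrt2\,\gamma/(\sqrt n\,r^2)$.

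On the other hand, let the agents take turns in the protocol from Theorem 5(i), with $X=1$. This gives error at most $r$ and a long-run level of at most $8\gamma^2/(nr^3)$ per step. Every constant tuning of PP-NLMS therefore loses a factor of at least $\sqrt{2n}\,r/(8\gamma)$ on this example. By Theorem 4, Algorithm 1 loses only constant factors in error and level.

## 7. Concluding remarks

For Gaussian tracking with public exogenous regressors, the privacy level can be allocated like a load, and arbitrary trackers reduce to finite-window linear estimators. In fixed dimension, and up to constant factors in the error, ignorance of future regressors multiplies the level by $O(\log n)$. This factor is necessary for non-stationary regressors and disappears in the long run for stationary ones.

Several questions remain open. We have not optimized the dependence on $m$. Without an aggregator or shared masks, our upper bound compares only with linear Laplace protocols. Against a tracker that is private at a single radius $\delta$, the proof of Theorem 2 gives the bound with $\varepsilon/\delta+K\delta/(2s^2)$ in place of $\kappa_K^*$, which is weak for large $\delta$. Finally, regressors that contain past private outputs are not covered, since they would need protection themselves.
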